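# The Limits of Model-Protected Multi-Task Learning with Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In model-protected multi-task learning (MP-MTL), $m$ tasks train $d$-dimensional models together, and whatever the other tasks receive must be differentially private with respect to each task. Liang et al. proposed a framework for methods built on either covariance matrix of the model matrix, $WW^{\rm T}$ or $W^{\rm T}W$, and analyzed two regularizers of the first kind. We determine how far such guarantees extend. Every convex regularizer that is invariant under relabeling the tasks can be protected. For $d\ge3$ and losses of condition number $\kappa\le 2^d$, the optimal worst-case error is $\Theta(\min\{1,\sqrt\kappa\,(m\epsilon)^{-1/d}\})$, with universal constants, under both pure and approximate privacy. The two covariance matrices are exponentially separated: every convex regularizer determined by $WW^{\rm T}$ needs only polynomially many tasks, whereas an explicit one determined by $W^{\rm T}W$ needs $2^{\Omega(d)}$. The constraint that all models lie within a given distance of one another has a sharp threshold. Relaxing the distance by a factor of $\sqrt2$ makes $O(d/\epsilon)$ tasks sufficient, and every smaller factor requires $2^{\Omega(d)}/\epsilon$. The lower bounds hold even against a single adversarial task.

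## 1 Introduction

Multi-task learning (MTL) fits the models of several tasks at once, usually by adding to their losses a regularizer that couples them. This coupling is the source of any gain over single-task learning. It also allows one participant to learn about the model of another.

Liang et al. [1] formalized protection against this leakage as MP-MTL. In their framework, a curator repeatedly collects the model matrix $W\in\mathbb R^{d\times m}$ and shares a noisy copy of $WW^{\rm T}$ or $W^{\rm T}W$. They give utility bounds for the trace norm and the group-$\ell_1$ norm, both of which are functions of $WW^{\rm T}$. These bounds become small once $m$ is polynomial in $d$. They include $W^{\rm T}W$ as an alternative without a utility analysis, and they leave other MTL methods to future work.

We ask which regularizers can be protected, and with how many tasks. The answer depends on symmetry. Suppose that a convex regularizer treats all tasks alike. Then its proximal operator can be evaluated on a private *synthetic population* of tasks, and each real task can copy the result of its nearest synthetic task. If the regularizer depends only on $WW^{\rm T}$, the synthetic population only needs the right covariance. Otherwise our method must approximate the whole distribution of the models, which takes exponentially many tasks.

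We show that no algorithm avoids this cost. A symmetric regularizer cannot refer to tasks by name, but in high dimension the position of a model can serve as a name. The regularizer can then tie each task to a partner whose model is nearly opposite to its own, and an accurate solution reveals that partner's data.

Our contributions are as follows.

- One $(\epsilon,0)$-MP-MTL algorithm handles every convex, task-symmetric regularizer, including non-smooth penalties and hard constraints.
- For strongly convex losses, we prove a lower bound that matches its error in $m$, $\epsilon$, $d$ and $\kappa\le2^d$ simultaneously. For convex losses and Lipschitz regularizers, the optimal excess objective is $\Theta((m\epsilon)^{-2/d})$ whenever $1\le m\epsilon\le2^{d^2}$.
- Polynomial guarantees extend to all convex regularizers determined by $WW^{\rm T}$, but not to all those determined by $W^{\rm T}W$.
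- For the diameter constraint, $\sqrt2$ is exactly the relaxation at which the number of tasks drops from exponential to linear in $d$.

Section 2 reviews related works, and Section 3 defines the problem. Section 4 presents the algorithms and bounds, and Section 5 concludes. All proofs are in the supplemental materials.

## 2 Related Works

### 2.1 Privacy-preserving MTL Approaches

Existing task-level guarantees address particular structures. These include the trace and group-$\ell_1$ norms [1], trace-norm matrix completion [2], shared linear representations [3], [4], and regularization toward the mean [5]. In each case the tasks share a vector or matrix of polynomial size. Aliakbarpour et al. [6] compare privacy models for MTL and separate them by fingerprinting arguments, on problems that polynomially many tasks can solve. To our knowledge, no earlier work covers all symmetric convex regularizers, or exhibits one that needs exponentially many tasks.

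### 2.2 Related Works of Differential Privacy

***Joint differential privacy.*** The MP-MTL constraint is a form of joint differential privacy [7]. The general results of [7] concern large games, in which each player has a small effect on every other player. We make no such assumption. Our algorithms use the billboard method of Hsu et al. [8], whose lower bounds for private matching also force one agent's output to reveal another's input. The additional difficulty here is to force this with a fixed convex function that treats all tasks alike.

***Jointly private convex programs.*** The closest general result is due to Hsu, Huang, Roth and Wu [9]. They solve programs with $k$ coupling constraints, each a sum over agents, with total error $\tilde O(k\sigma/\epsilon)$ for a sensitivity parameter $\sigma$. Our regularizers need not have such a description with small $k$. For example, the diameter constraint couples every pair of tasks.

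### 2.3 Methods that Privately Release the Shared Information

The rate $(m\epsilon)^{-1/d}$ is known for *publishing* a measure in the 1-Wasserstein distance [10], [11]. Our Lemma 2 adapts the hierarchical mechanism of He, Vershynin and Zhu [11] to quadratic cost, with constants independent of $d$. Lower bounds for publishing do not imply ours, since an MP-MTL algorithm need not publish anything.

Covariance matrices are released here by the $K$-norm mechanism [12]; see [13] for purely private covariance release. We do not use the Wishart mechanism of [1]. Its support depends on the input, which is known to rule out $\delta=0$ [14].

Several other ingredients have precedents. The permutation case of Lemma 1 is a finite version of a property of invariant Lipschitz maps studied by Cavagnari, Savaré and Sodini [15]. Unbiased rounding is standard in distributed optimization [16], as is the analysis of perturbed proximal gradient steps [17]. Geometrically increasing privacy budgets come from [1]. Nearly orthogonal directions and their antipodes also underlie the $\sqrt2$ barrier for estimating a diameter in a stream [18].

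## 3 Preliminaries and the Proposed Problem

Unless stated otherwise, $d\ge3$, $m\ge2$ and $0<\epsilon\le1$. The letters $c,C$ denote positive universal constants, which we have not optimized.

**Table 1. Notations and symbols.**

| Symbol | Meaning |
|---|---|
| $\mathcal B(r)$ | closed Euclidean ball of radius $r$ about $0$ in $\mathbb R^d$ |
| $\mathcal W$ | matrices $W=[w_1,\dots,w_m]$ with all $w_i\in\mathcal B(1)$ |
| $\Vert W\Vert_{(p)}$ | $(\frac1m\sum_i\Vert w_i\Vert^p)^{1/p}$, for $p=1,2$ |
| $\Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Frobenius and trace norms |
| $\mathbf e_k$ | the $k$-th standard basis vector |
| ${\rm prox}_g(Y)$ | $\arg\min_W\ \frac12\Vert W-Y\Vert_F^2+g(W)$ |

Task $i$ holds a private loss $\ell_i:\mathbb R^d\to\mathbb R$. For $\kappa\in[1,\infty]$, let $\mathcal F_\kappa$ be the class of $(1/\kappa)$-strongly convex losses with a 1-Lipschitz gradient and $\|\nabla\ell(0)\|\le1$. Thus $\mathcal F_\infty$ requires only convexity. The clipping radius $K$ and smoothness constant $L$ of [1] are rescaled to 1.

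A *regularizer* is a public closed convex function $g:\mathbb R^{d\times m}\to\mathbb R\cup\{\infty\}$ that is finite somewhere on $\mathcal W$. The learning problem is
$$
W_*\in\arg\min_{W\in\mathcal W}F(W),\qquad F=f+\frac gm,\qquad f(W)=\frac1m\sum_{i=1}^m\ell_i(w_i).
$$
We measure the parameter error $\|\widehat W-W_*\|_{(2)}$, as in [1], or the excess objective $F(\widehat W)-F(W_*)$.

**Definition 1 (Classes of regularizers).** A regularizer $g$ is

1. *anonymous* if $g(W\Pi)=g(W)$ for every permutation matrix $\Pi$;
2. of *feature type* if $g(W)$ is determined by $WW^{\rm T}$;
3. of *task type* if it is anonymous and $g(W)$ is determined by $W^{\rm T}W$;
4. *Lipschitz* if it is finite on $\mathcal W$ and $|g(W)-g(W')|\le\sum_i\|w_i-w_i'\|$ there.

Every regularizer of feature type is anonymous.

A random output is $(\epsilon,\delta)$-*private in* $\ell_i$ if $\mathbb P(\mathcal S)\le e^\epsilon\mathbb P'(\mathcal S)+\delta$ for every event $\mathcal S$, whenever $\mathbb P,\mathbb P'$ are its laws on two inputs that differ only in $\ell_i$.

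**Definition 2 (MP-MTL [1], [7]).** An algorithm is $(\epsilon,\delta)$-*MP-MTL* if, for every $i$, everything that the other tasks receive over all iterations is jointly $(\epsilon,\delta)$-private in $\ell_i$.

**Definition 3 (Single-adversary protection).** An algorithm is $(\epsilon,\delta)$-*single-adversary protected* if, for all $k\ne i$, the final model $\hat w_k$ alone is $(\epsilon,\delta)$-private in $\ell_i$.

Definition 3 is the 1-out-of-$m$ privacy of [6], and it follows from Definition 2. Our algorithms satisfy Definition 2 with $\delta=0$. Our lower bounds assume only Definition 3, and they allow the curator to see all the losses.

## 4 Methodology

### 4.1 The General Framework

The algorithms rest on the following consequence of convexity and symmetry.

**Lemma 1 (Reflection).** Let $v\in\mathbb R^m$ be a unit vector and $R=I-2vv^{\rm T}$. If a regularizer satisfies $g(WR)=g(W)$ for all $W$, then $\|{\rm prox}_g(S)v\|\le\|Sv\|$ for all $S$. In particular, if $g$ is anonymous and $Q={\rm prox}_g(S)$, then $\|q_j-q_k\|\le\|s_j-s_k\|$ for all $j,k$.

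For $k\ge1$, fix a maximal $2^{-k}$-separated subset $\mathcal N_k$ of $\mathcal B(3)$. The next lemma provides the synthetic population.

**Lemma 2 (Rounding and release).** Let $h=2^{-J}$ for an integer $J\ge1$, let $p\in\{1,2\}$, and let $\epsilon'>0$.

(a) Every $y\in\mathcal B(2)$ is the mean of a random point $x\in\mathcal N_J$ with $\|x-y\|\le2h$.

(b) There is a mechanism mapping $X\in\mathcal N_J^m$ to $S\in\mathcal N_J^m$ that is $(\epsilon',0)$-private in each column of $X$ and satisfies
$$
\mathbb E\min_\Pi\|S\Pi-X\|_{(p)}^p\le C h^p\,\frac{(7/h)^d}{m\epsilon'}.
$$

Let $\bar g$ equal $g$ on $\mathcal W$ and $\infty$ elsewhere.

> **Algorithm 1: MP-MTL for anonymous regularizers**
>
> **Input:** $h$, $p$, and budgets with $\epsilon_1+\dots+\epsilon_T\le\epsilon$.
>
> If $h>1/2$, return the zero matrix. Otherwise set $W^{(0)}=0$ and, for $t=1,\dots,T$:
>
> 1. Task $i$ computes $y_i^{(t)}=w_i^{(t-1)}-\nabla\ell_i(w_i^{(t-1)})$.
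> 2. It rounds $y_i^{(t)}$ to $x_i^{(t)}$ by Lemma 2(a), using fresh randomness, and sends $x_i^{(t)}$ to the curator.
> 3. The curator obtains $S^{(t)}$ from $X^{(t)}$ by Lemma 2(b), with budget $\epsilon_t$.
> 4. The curator publishes $S^{(t)}$ and $Q^{(t)}={\rm prox}_{\bar g}(S^{(t)})$.
> 5. Task $i$ finds a column $s_j^{(t)}$ nearest to $x_i^{(t)}$ and sets $w_i^{(t)}=q_j^{(t)}$.

Because the rounding is unbiased, it costs $O(h^2)$ in the objective rather than $O(h)$, even when $g$ is not smooth. This is what yields the factor $\sqrt\kappa$ and the doubled exponent for convex losses below.

### 4.2 Instantiation for Regularizers of Feature Type

For these regularizers, Lemma 1 applies to every unit vector $v$. The shared information then reduces to a $d\times d$ matrix, as in [1].

> **Algorithm 2: MP-MTL for regularizers of feature type**
>
> **Input:** budgets with $\epsilon_1+\dots+\epsilon_T\le\epsilon$.
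>
> Set $W^{(0)}=0$ and, for $t=1,\dots,T$:
>
> 1. Task $i$ sends $y_i=w_i^{(t-1)}-\nabla\ell_i(w_i^{(t-1)})$ to the curator.
> 2. The curator forms $\Sigma=YY^{\rm T}+\Xi$, where $\Xi$ is symmetric with density proportional to $\exp(-\epsilon_t\|\Xi\|_*/8)$.
> 3. Using only $\Sigma$, it chooses $S\in\mathbb R^{d\times m}$ to minimize $\|SS^{\rm T}-\Sigma\|_*$.
> 4. It publishes $M={\rm prox}_g(S)S^+$, where $S^+$ is the pseudoinverse.
> 5. Task $i$ sets $w_i^{(t)}$ to the projection of $My_i$ onto $\mathcal B(1)$.

### 4.3 Privacy Guarantees

**Theorem 1.** Algorithms 1 and 2 are $(\epsilon,0)$-MP-MTL.

### 4.4 Utility Analyses

Write $\lceil x\rceil_2$ for the smallest number $2^k\ge x$ with $k\in\mathbb Z$. For $\kappa<\infty$ we use the budgets
$$
\epsilon_t=\epsilon(1-r)r^{T-t},\qquad r=1-\frac1{2\kappa}.\tag{1}
$$

**Theorem 2 (Anonymous - Strong convexity).** Let $g$ be anonymous, and let the losses lie in $\mathcal F_\kappa$ with $\kappa<\infty$. Run Algorithm 1 with $p=2$, $h=\lceil7(\kappa^2/(m\epsilon))^{1/d}\rceil_2$, $T=\lceil2\kappa\log(1/h)\rceil$ and the budgets (1). Then $\widehat W=W^{(T)}$ satisfies
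$$
\big(\mathbb E\|\widehat W-W_*\|_{(2)}^2\big)^{1/2}\le C\min\big\{1,\ \kappa^{\frac12+\frac2d}(m\epsilon)^{-\frac1d}\big\}.
$$

**Theorem 3 (Anonymous - Convexity).** Let $g$ be anonymous, and let the losses lie in $\mathcal F_\infty$. Run Algorithm 1 with $p=1$, $h=\lceil7(m\epsilon)^{-1/(d+3)}\rceil_2$, $T=h^{-2}$ and $\epsilon_t=\epsilon/T$. Put $\widehat W=\frac1T\sum_{t=1}^TW^{(t)}$. Then there is a random $V\in\mathcal W$ such that
$$
\mathbb E[F(V)-F(W_*)]+\mathbb E\|\widehat W-V\|_{(1)}\le C\min\big\{1,\ (m\epsilon)^{-\frac2{d+3}}\big\}.
$$
If $g$ is also Lipschitz, then $\mathbb E F(\widehat W)-F(W_*)$ obeys the same bound.

**Theorem 4 (Feature type).** Let $g$ be of feature type, and let the losses lie in $\mathcal F_\kappa$ with $\kappa<\infty$. Assume, as in [1], that the unconstrained minimizer of $F$ lies in $\mathcal W$. With $T=\lceil\kappa\log m\rceil$ and the budgets (1), Algorithm 2 satisfies
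$$
\mathbb E\|W^{(T)}-W_*\|_{(2)}\le\frac{C\kappa^{3/2}d}{\sqrt{m\epsilon}}.
$$

### 4.5 Lower Bounds

Consider the graph penalty under the least favorable assignment of partners:
$$
g_\sharp(W)=\frac18\max_{\pi}\sum_{i=1}^m\|w_i-w_{\pi(i)}\|^2,\tag{2}
$$
where $\pi$ ranges over the permutations of the tasks. This function is convex and of task type. It is also Lipschitz: on $\mathcal W$, for each $\pi$, the gradient of $\frac18\sum_i\|w_i-w_{\pi(i)}\|^2$ in any one column has norm at most 1.

Let $D={\rm diag}(1,\dots,1,\kappa^{-1/2})$ and $g_\kappa(W)=g_\sharp(DW)$. Then $g_\kappa$ is anonymous and $g_1=g_\sharp$.

**Theorem 5.** Let $1\le\kappa<\infty$, $\delta\le\epsilon/20$ and $g=g_\kappa$. For every $(\epsilon,\delta)$-single-adversary protected algorithm, there are least-squares losses in $\mathcal F_\kappa$ for which the unconstrained minimizer of $F$ lies in $\mathcal W$ and
$$
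\mathbb E\|\widehat W-W_*\|_{(2)}\ge c\min\big\{1,\ \kappa^{\frac12-\frac1{2d}}(m\epsilon)^{-\frac1d}\big\}.
$$
For $\kappa=1$, these losses also give $\mathbb EF(\widehat W)-F(W_*)\ge c\min\{1,(m\epsilon)^{-2/d}\}$.

In the next result, the infimum is over $(\epsilon,\delta)$-MP-MTL algorithms, which may be designed for the given $g$.

**Corollary 1 (Optimal rates).** Let $0\le\delta\le\epsilon/20$. If $1\le\kappa\le2^d$, then
$$
\sup_{g\text{ anonymous}}\ \inf_{\mathcal A}\ \sup_{\ell_i\in\mathcal F_\kappa}\mathbb E\|\widehat W-W_*\|_{(2)}=\Theta\big(\min\{1,\sqrt\kappa\,(m\epsilon)^{-1/d}\}\big).
$$
If $1\le m\epsilon\le2^{d^2}$, then
$$
\sup_{g\text{ anonymous, Lipschitz}}\ \inf_{\mathcal A}\ \sup_{\ell_i\in\mathcal F_\infty}\mathbb E[F(\widehat W)-F(W_*)]=\Theta\big((m\epsilon)^{-2/d}\big).
$$
The implied constants are universal.

For $\kappa=1$ and a small parameter error $\alpha$, every regularizer of feature type needs $O(d^2/(\alpha^2\epsilon))$ tasks. The task-type regularizer $g_\sharp$ needs at least $(c/\alpha)^d/\epsilon$.

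**Remark 1.** Some regularizers of task type are easy. The trace norm, for instance, is of both types. Hardness is also sensitive to constant-factor changes in $g$. Let $\bar w$ be the mean model. Averaging over $\pi$ and using the triangle inequality show that $g_\sharp$ lies between $\frac14$ and $\frac12$ times $\sum_i\|w_i-\bar w\|^2$. The latter is the penalty of [5], for which sharing a private mean suffices.

**Remark 2.** A large budget does not remove the obstacle. For $g_\sharp$ and $\kappa=1$, the error is at least $c\,m^{-1/d}$ whenever $1\le\epsilon\le d$ and $\delta\le1/4$. See Appendix C.7.

Neither hypothesis on $g$ can be dropped from Theorem 2.

**Proposition 1.** Let $\kappa=1$ and $\delta\le\epsilon/20$. If $g$ may be convex but not anonymous, or anonymous but not convex, then for every $m$ there is a $g$ on which every $(\epsilon,\delta)$-single-adversary protected algorithm has worst-case expected parameter error at least $c$.

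**Table 2. Utility results.** Entries are worst-case bounds, up to universal constants and truncation at 1.

| Regularizer | Losses, criterion | Upper bound | Lower bound |
|---|---|---|---|
| Feature type | $\mathcal F_\kappa$, parameter error | $\kappa^{3/2}d/\sqrt{m\epsilon}$ | not studied |
| Task type | $\mathcal F_1$, parameter error | $(m\epsilon)^{-1/d}$ | $(m\epsilon)^{-1/d}$ |
| Anonymous | $\mathcal F_\kappa$, parameter error | $\kappa^{\frac12+\frac2d}(m\epsilon)^{-1/d}$ | $\kappa^{\frac12-\frac1{2d}}(m\epsilon)^{-1/d}$ |
| Anonymous, Lipschitz | $\mathcal F_\infty$, excess objective | $(m\epsilon)^{-2/(d+3)}$ | $(m\epsilon)^{-2/d}$ |

### 4.6 A Sharp Threshold for the Diameter Constraint

The exponential cost already arises from the simple assumption that related tasks have nearby models. Define
$$
\mathcal C_\rho=\{W:\ \|w_i-w_k\|\le\rho\text{ for all }i,k\}.
$$
The function equal to $0$ on $\mathcal C_\rho$ and $\infty$ elsewhere is a regularizer of task type. Call an algorithm $(\gamma,\alpha)$-*accurate at* $\rho$ if, for all losses in $\mathcal F_\infty$,
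$$
\mathbb Ef(\widehat W)\le\min_{\mathcal W\cap\mathcal C_\rho}f+\alpha
\qquad\text{and}\qquad
\mathbb E\min_{W\in\mathcal C_{\gamma\rho}}\|\widehat W-W\|_{(2)}^2\le\alpha .
$$
Such an algorithm may stretch the diameter by a factor $\gamma$, and it may violate even the stretched constraint slightly.

**Theorem 6.** Let $0<\alpha\le1$.

(a) If $m\epsilon\ge16d\log(9/\alpha)/\alpha$, then for every $\rho>0$ some $(\epsilon,0)$-MP-MTL algorithm is $(\sqrt2,\alpha)$-accurate at $\rho$. Its output always lies in $\mathcal C_{\sqrt2\rho}$.

(b) Let $1\le\gamma<\sqrt2$, $\eta=1-\gamma/\sqrt2$ and $\rho=\sqrt{2+2\eta}$. Suppose that $\alpha\le10^{-6}\eta^4$ and $\delta\le\epsilon/20$. If an $(\epsilon,\delta)$-single-adversary protected algorithm is $(\gamma,\alpha)$-accurate at $\rho$, then
$$
m\epsilon>\exp(\eta^2d/4).
$$

(c) If $m\epsilon\ge(C/\alpha)^{(d+3)/2}$, then for every $\rho>0$ some $(\epsilon,0)$-MP-MTL algorithm is $(1,\alpha)$-accurate at $\rho$.

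For fixed $\gamma$ and fixed small $\alpha$, the worst-case number of tasks is therefore $2^{\Theta(d)}/\epsilon$ when $\gamma<\sqrt2$, and $O(d/\epsilon)$ when $\gamma\ge\sqrt2$.

## 5 Conclusions

Convexity and symmetry among the tasks suffice for model protection, at the optimal rate $(m\epsilon)^{-1/d}$. Polynomial guarantees of the kind given in [1] hold for all convex regularizers determined by $WW^{\rm T}$. They fail for simple regularizers determined by $W^{\rm T}W$, whatever algorithm is used.

Two gaps remain. The bounds for strongly convex losses differ by $\kappa^{5/(2d)}$, which is bounded for $\kappa\le2^d$. For convex losses with $d$ fixed and $m\to\infty$, we place the optimal exponent only between $2/(d+3)$ and $2/d$. We have also not treated $d\le2$, and we do not claim that Theorem 4 is optimal.

## References

[1] J. Liang, Z. Liu, J. Zhou, X. Jiang, C. Zhang, F. Wang. Model-protected multi-task learning. arXiv:1809.06546, 2018.

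[2] P. Jain, O. Thakkar, A. Thakurta. Differentially private matrix completion revisited. ICML, 2018.

[3] P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS, 2021.

[4] C. Snedeker, X. Zhou, R. Bassily. Private model personalization revisited. arXiv:2506.19220, 2025.

[5] S. Hu, Z. S. Wu, V. Smith. Private multi-task learning: formulation and applications to federated learning. arXiv:2108.12978, 2021.

[6] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374, 2024.

[7] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.

[8] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.

[9] J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA, 2016; arXiv:1411.0998.

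[10] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. Probab. Theory Related Fields, 2024.

[11] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT, 2023; arXiv:2302.05552.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[13] T. d'Orsi, G. Novikov. On purely private covariance estimation. arXiv:2510.26717, 2025.

[14] A. D. Sarwate. Retraction note for "Symmetric matrix perturbation for differentially-private principal component analysis," 2017.

[15] G. Cavagnari, G. Savaré, G. E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678, 2023.

[16] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[17] Y. Atchadé, G. Fort, E. Moulines. On perturbed proximal gradient algorithms. JMLR, 2017.

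[18] P. K. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. SODA, 2010.

[19] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[21] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys., 1970.

[22] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. J. Reine Angew. Math., 1901.

---

# Supplemental Materials

## Appendix A: Properties of Differential Privacy

We use post-processing and the fact that pure privacy budgets add under adaptive composition [19]. We also use the following properties.

**Property 1 (Norm mechanism [12]).** Suppose that replacing one input changes a statistic in $\mathbb R^k$ by at most $b$ in some norm. Adding noise $\xi$ with density proportional to $\exp(-\epsilon\|\xi\|/b)$ is $(\epsilon,0)$-private, and $\mathbb E\|\xi\|=kb/\epsilon$.

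**Property 2 (Exponential mechanism [20]).** Suppose that replacing one input changes a score $\Phi$ on a finite set $\mathcal N$ by at most $b$ at each point. Sampling $z$ with probability proportional to $\exp(-\epsilon\Phi(z)/(2b))$ is $(\epsilon,0)$-private, and $\mathbb E\Phi(z)\le\min\Phi+(2b/\epsilon)\log|\mathcal N|$.

The lower bounds share one layout. Put
$$
n=\min\{\lfloor1/\epsilon\rfloor,\lfloor m/2\rfloor\},\qquad N=\lfloor m/(2n)\rfloor .
$$
Choose disjoint groups $A_1,B_1,\dots,A_N,B_N$ of $n$ tasks each, and call the remaining tasks *idle*. Let $\pi_0$ be an involution that exchanges each $A_j$ with $B_j$ and fixes the idle tasks. We have
$$
nN\ge m/4,\qquad 1\le N\le\max\{1,m\epsilon\}.\tag{3}
$$
Both bounds use $\lfloor x\rfloor\ge x/2$ for $x\ge1$. The second also uses that $N=1$ when $n=\lfloor m/2\rfloor$.

**Property 3 (Group privacy).** Consider an $(\epsilon,\delta)$-single-adversary protected algorithm with $\delta\le\epsilon/20$. If two inputs differ in at most $n$ tasks, none of them $i$, then
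$$
\mathbb P(\hat w_i\in\mathcal S)\le e\,\mathbb P'(\hat w_i\in\mathcal S)+1/7 .
$$

*Proof.* Change the tasks one at a time. The multiplicative factor is at most $e^{n\epsilon}\le e$. The additive term is at most $en\delta\le e/20<1/7$. ∎

## Appendix B: Lemmas for Utility Analysis

Write $G(W)$ for the matrix with columns $w_i-\nabla\ell_i(w_i)$, and put $\theta=1-1/\kappa$. We use these standard facts of convex analysis.

- Each map $w\mapsto w-\nabla\ell_i(w)$ is $\theta$-Lipschitz. Since $\|\nabla\ell_i(0)\|\le1$, it sends $\mathcal B(1)$ into $\mathcal B(2)$.
- Each $\ell_i$ is 2-Lipschitz on $\mathcal B(1)$.
- Proximal operators are nonexpansive in the Frobenius norm.
- $W_*={\rm prox}_{\bar g}(G(W_*))$. If $W_*$ is an unconstrained minimizer, this also holds with $g$ in place of $\bar g$.

For $d\times m$ matrices, write $\langle U,V\rangle={\rm tr}(U^{\rm T}V)/m$. This inner product induces $\|\cdot\|_{(2)}$.

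**Lemma 3.** If $V^+={\rm prox}_{\bar g}(G(V)+H)$, then
$$
F(V^+)-F(W_*)\le\tfrac12\|V-W_*\|_{(2)}^2-\tfrac12\|V^+-W_*\|_{(2)}^2+\langle H,V^+-W_*\rangle .
$$

*Proof.* Since $G(V)+H-V^+$ is a subgradient of $\bar g$ at $V^+$,
$$
\tfrac1m\big(g(V^+)-g(W_*)\big)\le\langle G(V)+H-V^+,V^+-W_*\rangle .
$$
Smoothness and convexity of the losses give
$$
f(V^+)-f(W_*)\le\langle V-G(V),V^+-W_*\rangle+\tfrac12\|V^+-V\|_{(2)}^2 .
$$
Add the two inequalities and expand $\|(V-V^+)+(V^+-W_*)\|_{(2)}^2$. ∎

To analyze Algorithm 1, let $\Pi_t$ minimize $\|S^{(t)}\Pi-X^{(t)}\|_{(p)}$ and define
$$
Z^{(t)}=X^{(t)}-Y^{(t)},\qquad\Delta^{(t)}=S^{(t)}\Pi_t-X^{(t)},\qquad V^{(t)}=Q^{(t)}\Pi_t .
$$
Set $V^{(0)}=\Delta^{(0)}=0$. The algorithm never computes $\Pi_t$ or $V^{(t)}$. Given the first $t-1$ iterations, $Y^{(t)}=G(W^{(t-1)})$ is fixed and $Z^{(t)}$ has mean zero. Every column of $Z^{(t)}$ has norm at most $2h$.

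**Lemma 4.** For anonymous $g$ and $t\ge1$,
$$
V^{(t)}={\rm prox}_{\bar g}\big(Y^{(t)}+Z^{(t)}+\Delta^{(t)}\big),\qquad\|w_i^{(t)}-v_i^{(t)}\|\le2\|\Delta_i^{(t)}\|\quad\text{for all }i.
$$

*Proof.* The function $\bar g$ is anonymous, so ${\rm prox}_{\bar g}(S\Pi)={\rm prox}_{\bar g}(S)\Pi$. This gives the identity.

Let $s_k$ be the column that $\Pi_t$ assigns to task $i$, and let $s_j$ be the column chosen in Step 5. By Lemma 1 and the choice of $j$,
$$
\|q_j-q_k\|\le\|s_j-x_i\|+\|x_i-s_k\|\le2\|x_i-s_k\|.\qquad∎
$$

Finally, we use two classical results.

**Lemma 5 (Powers and Størmer [21]).** Positive semidefinite matrices $A,B$ satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.

**Lemma 6 (Jung [22]).** A subset of $\mathbb R^d$ of diameter at most $\rho$ lies in a closed ball of radius $\rho\sqrt{d/(2d+2)}\le\rho/\sqrt2$.

## Appendix C: Proof of Results in the Main Text

### C.1 Proof of Lemma 1

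The map $W\mapsto WR$ preserves both $g$ and the Frobenius norm. Hence ${\rm prox}_g(SR)=QR$, where $Q={\rm prox}_g(S)$. Nonexpansiveness gives
$$
2\|Qv\|=\|Q-QR\|_F\le\|S-SR\|_F=2\|Sv\|.
$$
For $v=(\mathbf e_j-\mathbf e_k)/\sqrt2$, the matrix $R$ is the transposition of $j$ and $k$. ∎

### C.2 Proof of Lemma 2

By maximality, every point of $\mathcal B(3)$ is within $2^{-k}$ of $\mathcal N_k$. Comparing volumes gives $|\mathcal N_k|\le(1+6\cdot2^k)^d\le(7\cdot2^k)^d$.

(a) Suppose that $y$ is outside the convex hull of the points of $\mathcal N_J$ within $2h$ of it. Then some unit vector $u$ has $u^{\rm T}(x-y)<0$ for all these points. However, $y+hu\in\mathcal B(3)$, so some $x\in\mathcal N_J$ is within $h$ of $y+hu$. This point has $\|x-y\|\le2h$ and $u^{\rm T}(x-y)\ge0$, a contradiction.

(b) *The mechanism.* Put $\mathcal N_0=\{0\}$, and give each point of $\mathcal N_k$ a nearest point of $\mathcal N_{k-1}$ as its parent. For $k\ge1$, a point of $\mathcal N_J$ is within $2\cdot2^{-k}$ of its level-$k$ ancestor. Thus, for every $k\ge0$, two points of $\mathcal N_J$ with the same level-$k$ ancestor are within $6\cdot2^{-k}$ of each other.

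Let $\nu_k(X)$ be the histogram of the level-$k$ ancestors of the columns of $X$. Replacing one column changes it by at most 2 in the $\ell_1$ norm. For $1\le k\le J$, release $\tilde\nu_k=\nu_k(X)+\xi_k$ by Property 1, with budget $\frac{\epsilon'}3(2/3)^{J-k}$. These budgets sum to less than $\epsilon'$.

Let $S\in\mathcal N_J^m$ minimize $\sum_k2^{-pk}\|\nu_k(S)-\tilde\nu_k\|_1$, breaking ties in a fixed order. Then $S$ is $(\epsilon',0)$-private. Since $X$ is a candidate in this minimization,
$$
\sum_{k=1}^J2^{-pk}\|\nu_k(S)-\nu_k(X)\|_1\le2\sum_{k=1}^J2^{-pk}\|\xi_k\|_1 .\tag{4}
$$

*The matching.* Match the columns of $X$ and $S$ in stages $k=J,\dots,0$. In stage $k$, form as many pairs as possible among the remaining columns that share a level-$k$ ancestor. Pairs formed earlier also share their level-$k$ ancestor. Exactly $\frac12\|\nu_k(S)-\nu_k(X)\|_1$ columns of $X$ therefore remain after stage $k$.

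Stage $J$ pairs equal points, stage $k-1$ pairs points within $12\cdot2^{-k}$, and stage 0 completes the matching. By (4), the resulting permutation satisfies
$$
m\|S\Pi-X\|_{(p)}^p\le12^p\sum_{k=1}^J2^{-pk}\|\xi_k\|_1 .
$$
Finally, $d-p\ge1$, so
$$
\sum_{k=1}^J2^{-pk}\,\mathbb E\|\xi_k\|_1\le\frac{6\cdot7^d}{\epsilon'}\sum_{k=1}^J2^{(d-p)k}\Big(\frac32\Big)^{J-k}\le\frac{6\cdot7^d\,2^{(d-p)J}}{\epsilon'}\sum_{l\ge0}\Big(\frac34\Big)^l=\frac{24h^p(7/h)^d}{\epsilon'}.\qquad∎
$$

### C.3 Proof of Theorem 1

Fix the random seeds used for rounding, which are independent of the losses. Given the earlier publications, the vector sent by task $k$ depends only on $\ell_k$. Replacing $\ell_i$ therefore changes only column $i$ of the curator's input.

In Algorithm 1, the $t$-th publication is then $(\epsilon_t,0)$-private by Lemma 2(b). In Algorithm 2, the columns lie in $\mathcal B(2)$, so $YY^{\rm T}$ changes by at most 8 in trace norm. Property 1 gives the same conclusion.

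By composition, the sequence of publications is $(\epsilon,0)$-private in $\ell_i$. The joint view of the other tasks is a function of this sequence, their own losses and their seeds. Averaging over the seeds completes the proof. ∎

### C.4 Proof of Theorem 2

We have $h<14(\kappa^2/(m\epsilon))^{1/d}$, and the error never exceeds 2. It therefore suffices to bound the mean squared error by $C\kappa h^2$. This is immediate if $h>1/2$, so assume $h\le1/2$.

Lemma 4, the fixed-point equation and nonexpansiveness give
$$
\|W^{(t)}-W_*\|_{(2)}\le\|G(W^{(t-1)})-G(W_*)+Z^{(t)}\|_{(2)}+3\|\Delta^{(t)}\|_{(2)}.
$$
Let $a_t=\mathbb E\|W^{(t)}-W_*\|_{(2)}^2$. Because $Z^{(t)}$ has conditional mean zero, the first term on the right has second moment at most $\theta^2a_{t-1}+4h^2$.

Use $(x+y)^2\le(1+1/\kappa)x^2+(1+\kappa)y^2$, the bound $(1+1/\kappa)\theta\le1$, and Lemma 2(b). We obtain
$$
a_t\le\theta a_{t-1}+8h^2+C\kappa h^2\frac{(7/h)^d}{m\epsilon_t}.
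$$
Since $\theta\le r^2$, the budgets (1) satisfy
$$
\sum_{t=1}^T\frac{\theta^{T-t}}{\epsilon_t}\le\frac1{\epsilon(1-r)^2}=\frac{4\kappa^2}\epsilon .
$$
Unrolling the recursion from $a_0\le1$ gives
$$
a_T\le e^{-T/\kappa}+8\kappa h^2+C\kappa h^2\,\frac{\kappa^2(7/h)^d}{m\epsilon}.
$$
The choice of $T$ makes the first term at most $h^2$. The choice of $h$ makes the last fraction at most 1. ∎

### C.5 Proof of Theorem 3

If $h>1/2$, then $\widehat W=0$, and $V=W_*$ proves the claim. Assume $h\le1/2$. Lemma 2(b) and the choices of $T$ and $h$ give
$$
\mathbb E\|\Delta^{(t)}\|_{(1)}\le Ch^2\,\frac{7^d}{h^{d+3}m\epsilon}\le Ch^2 .\tag{5}
$$
By Lemma 4, Lemma 3 applies with $V=V^{(t-1)}$, $V^+=V^{(t)}$ and
$$
H=Z^{(t)}+\Delta^{(t)}+G(W^{(t-1)})-G(V^{(t-1)}).
$$
The columns of $V^{(t)}-W_*$ have norm at most 2, and $G$ is 1-Lipschitz column by column. Hence Lemma 4 yields
$$
\langle H-Z^{(t)},V^{(t)}-W_*\rangle\le2\|\Delta^{(t)}\|_{(1)}+4\|\Delta^{(t-1)}\|_{(1)} .
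$$

For the rounding term, note that ${\rm prox}_{\bar g}(Y^{(t)})$ is determined before $Z^{(t)}$ is drawn. Therefore
$$
\begin{aligned}
\mathbb E\langle Z^{(t)},V^{(t)}-W_*\rangle&=\mathbb E\langle Z^{(t)},V^{(t)}-{\rm prox}_{\bar g}(Y^{(t)})\rangle\\
&\le\mathbb E\big[\|Z^{(t)}\|_{(2)}\big(\|Z^{(t)}\|_{(2)}+\|\Delta^{(t)}\|_{(2)}\big)\big]\\
&\le\tfrac32\mathbb E\|Z^{(t)}\|_{(2)}^2+\tfrac12\mathbb E\|\Delta^{(t)}\|_{(2)}^2\\
&\le6h^2+3\,\mathbb E\|\Delta^{(t)}\|_{(1)} .
\end{aligned}
$$
The last line uses that the columns of $\Delta^{(t)}$ have norm at most 6.

Sum Lemma 3 over $t$ and apply (5):
$$
\frac1T\sum_{t=1}^T\mathbb E[F(V^{(t)})-F(W_*)]\le\frac1{2T}+Ch^2\le Ch^2 .
$$
Take $V=\frac1T\sum_tV^{(t)}$. Convexity gives $\mathbb E[F(V)-F(W_*)]\le Ch^2$. Lemma 4 and (5) give $\mathbb E\|\widehat W-V\|_{(1)}\le Ch^2$. Since $h<14(m\epsilon)^{-1/(d+3)}$, the first claim follows.

If $g$ is Lipschitz, then $F(\widehat W)\le F(V)+3\|\widehat W-V\|_{(1)}$, which proves the second claim. ∎

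### C.6 Proof of Theorem 4

We have $g(WR)=g(W)$ for every orthogonal $m\times m$ matrix $R$. Fix an iteration and let $Q={\rm prox}_g(S)$. Lemma 1 gives $\|Qv\|\le\|Sv\|$ for all $v$. Thus $\ker S\subseteq\ker Q$, and so $MS=Q$. Moreover, $\|Mx\|\le\|SS^+x\|\le\|x\|$.

Since ${\rm prox}_g(SR)=MSR$, it follows that
$$
\|MY-{\rm prox}_g(Y)\|_F\le2\min_R\|Y-SR\|_F .
$$

Put $A=YY^{\rm T}$ and $B=SS^{\rm T}$. The matrices $Y^{\rm T}S$ and $A^{1/2}B^{1/2}$ have the same nonzero singular values, so $\|Y^{\rm T}S\|_*\ge{\rm tr}(A^{1/2}B^{1/2})$. By Lemma 5 and the choice of $S$,
$$
\min_R\|Y-SR\|_F^2={\rm tr}A+{\rm tr}B-2\|Y^{\rm T}S\|_*\le\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*\le2\|\Xi\|_* .
$$
Property 1 gives $\mathbb E\|\Xi\|_*=4d(d+1)/\epsilon_t$. The projection in Step 5 does not increase the distance to $W_*\in\mathcal W$. Using the fixed-point equation for ${\rm prox}_g$, we obtain
$$
\mathbb E\|W^{(t)}-W_*\|_{(2)}\le\theta\,\mathbb E\|W^{(t-1)}-W_*\|_{(2)}+\frac{Cd}{\sqrt{m\epsilon_t}} .
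$$
The claim follows from $\theta^T\le1/m$ and $\sum_t\theta^{T-t}\epsilon_t^{-1/2}\le(2\kappa)^{3/2}\epsilon^{-1/2}$. ∎

### C.7 Proof of Theorem 5, Corollary 1 and Remark 2

*The instances.* Use the layout of Appendix A. Let $\mathcal E=D\mathcal B(1)$ and
$$
s=\tfrac14\min\{(\sqrt\kappa N)^{-1/d},\ \kappa^{-1/2}\}.
$$
The balls of radius $s$ about a maximal $s$-separated subset of $\frac12\mathbf e_1+\frac14\mathcal E$ cover that ellipsoid. Comparing volumes shows that the subset has at least $(4s)^{-d}\kappa^{-1/2}\ge N$ points. Choose $c_1,\dots,c_N$ among them. Their first coordinates are at least $1/4\ge s$, so $\{0,\pm c_1,\dots,\pm c_N\}$ is $s$-separated.

Given vectors $v_j$ with $\|v_j\|\le s/5$, let $\ell_i(w)=\frac12\|Dw-y_i\|^2$, where
$$
y_i=\begin{cases}c_j+v_j,&i\in A_j,\\-c_j,&i\in B_j,\\0,&i\text{ idle}.\end{cases}
$$
We have $\|D^{-1}c_j\|\le3/4$ and $\|D^{-1}v_j\|\le1/20$. Hence $y_i\in\mathcal E$ and $\ell_i\in\mathcal F_\kappa$.

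*The exact solution.* In the variable $U=DW$, the objective is
$$
mF=\tfrac12\sum_i\|u_i-y_i\|^2+g_\sharp(U).
$$
Replacing the maximum in (2) by its value at $\pi_0$ gives a lower bound on this objective. That lower bound splits over the cycles of $\pi_0$. Its minimizer is $u_i=\frac34y_i+\frac14y_{\pi_0(i)}$, that is,
$$
u_i=\begin{cases}\frac12c_j+\frac34v_j,&i\in A_j,\\-\frac12c_j+\frac14v_j,&i\in B_j,\\0,&i\text{ idle}.\end{cases}\tag{6}
$$
We claim that $\pi_0$ attains the maximum in (2) at this $U$. For every permutation $\pi$,
$$
\sum_i\|u_i-u_{\pi(i)}\|^2=4\sum_i\|u_i\|^2-\sum_i\|u_i+u_{\pi(i)}\|^2 .
$$
It therefore suffices to show, for each $i$, that $k=\pi_0(i)$ minimizes $\|u_i+u_k\|$.

Let $\zeta_i$ be $c_j$, $-c_j$ or $0$ in the three cases of (6). Then $\|u_i-\zeta_i/2\|\le3s/20$. If $\zeta_k=-\zeta_i$, then $u_k=u_{\pi_0(i)}$ and $\|u_i+u_k\|\le s/5$. Otherwise, separation gives
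$$
\|u_i+u_k\|\ge\frac s2-\frac{3s}{10}=\frac s5 .
$$
This proves the claim.

The lower bound is thus tight at its own minimizer, so (6) minimizes the true objective. Each $u_i$ is a convex combination of points of $\mathcal E$. Hence the unconstrained minimizer $W_*=D^{-1}U$ lies in $\mathcal W$.

*The privacy argument.* Take $v_j=\sigma_j(s/5)\mathbf e_d$, with independent uniform signs $\sigma_j$. For $i\in B_j$, the last coordinate of $w_{*,i}$ is $b_j+\sigma_j\tau$. Here $b_j$ does not depend on the signs, and $\tau=\sqrt\kappa s/20$.

Fix the other signs. Let $P_\pm$ be the probability that the last coordinate of $\hat w_i$ is at least $b_j$ when $\sigma_j=\pm1$. Changing $\sigma_j$ changes only the losses in $A_j$, so Property 3 gives $P_+\le eP_-+1/7$. Consequently,
$$
\frac{(1-P_+)+P_-}2\ge\frac{(1-P_+)+eP_-}{2e}\ge\frac3{7e}>\frac17 .
$$
Thus $\|\hat w_i-w_{*,i}\|\ge\tau$ with probability at least $1/7$. Averaging over the tasks and using (3),
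$$
\mathbb E\|\widehat W-W_*\|_{(2)}\ge\mathbb E\|\widehat W-W_*\|_{(1)}\ge\frac\tau{28}\ge\frac1{2240}\min\big\{1,\ \kappa^{\frac12-\frac1{2d}}(m\epsilon)^{-\frac1d}\big\}.
$$
Some fixed choice of signs satisfies the same bound.

When $\kappa=1$, strong convexity gives $F(\widehat W)-F(W_*)\ge\frac12\|\widehat W-W_*\|_{(2)}^2$. Jensen's inequality completes the proof of Theorem 5. ∎

*Corollary 1.* Combine Theorems 1, 2, 3 and 5. If $\kappa\le2^d$, then $\kappa^{1/d}\le2$. If $1\le m\epsilon\le2^{d^2}$, then $(m\epsilon)^{\frac2d-\frac2{d+3}}\le2^6$. ∎

*Remark 2.* Take $\kappa=n=1$ and $N=\lfloor m/2\rfloor$. Draw the $v_j$ independently and uniformly from $\mathcal B(s/5)$. Formula (6) still holds. For $i\in B_j$, the vector $\hat v=4\hat w_i+2c_j$ satisfies $\hat v-v_j=4(\hat w_i-w_{*,i})$.

Compare with the input in which $v_j$ is replaced by 0. On that input, $\hat v$ is independent of $v_j$. Hence
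$$
\mathbb P(\|\hat v-v_j\|\le s/30)\le e^\epsilon6^{-d}+\delta<\tfrac12 .
$$
The expected parameter error is therefore at least a constant times $s$, and $s\ge m^{-1/d}/4$. ∎

### C.8 Proof of Proposition 1

Use the losses $\ell_i(w)=\frac12\|w-y_i\|^2$ in both cases.

*Without anonymity.* Take $g(W)=\frac18\sum_i\|w_i-w_{\pi_0(i)}\|^2$. Let $y_i=\sigma_j\mathbf e_d$ on $A_j$, and $y_i=0$ elsewhere. Then $w_{*,i}=\sigma_j\mathbf e_d/4$ on $B_j$. The privacy argument of Appendix C.7 applies with $\tau=1/4$.

*Without convexity.* Let $g$ be 0 at the two matrices $\pm[\mathbf e_d,\dots,\mathbf e_d]$ and $\infty$ elsewhere. Let $y_1=\sigma\mathbf e_d$ for a uniform sign $\sigma$, and $y_i=0$ for $i>1$. Every column of $W_*$ equals $\sigma\mathbf e_d$. The same argument applies to each $i>1$, with $\tau=1$. ∎

### C.9 Proof of Theorem 6

(a) Let $\mathcal N\subset\mathcal B(1)$ be an $(\alpha/4)$-net with at most $(9/\alpha)^d$ points. For $z\in\mathcal N$, define
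$$
\Phi(z)=\sum_{i=1}^m\min\big\{\ell_i(w)-\ell_i(0):\ w\in\mathcal B(1),\ \|w-z\|\le\rho/\sqrt2\big\}.
$$
Each summand lies in $[-2,2]$. The curator publishes $z$ drawn by Property 2 with $b=4$, and each task outputs a minimizer of its own summand. This algorithm is $(\epsilon,0)$-MP-MTL, and its output lies in $\mathcal C_{\sqrt2\rho}$.

Let $W^\circ$ minimize $f$ on $\mathcal W\cap\mathcal C_\rho$. By Lemma 6, its columns lie within $\rho/\sqrt2$ of some point $z^\circ$. Projecting $z^\circ$ onto $\mathcal B(1)$ preserves this, so assume $z^\circ\in\mathcal B(1)$. Choose $z'\in\mathcal N$ within $\alpha/4$ of $z^\circ$.

The projection of $w_i^\circ+z'-z^\circ$ onto $\mathcal B(1)$ is within $\rho/\sqrt2$ of $z'$ and within $\alpha/4$ of $w_i^\circ$. Hence $\Phi(z')/m\le f(W^\circ)-f(0)+\alpha/2$. Property 2 now gives
$$
\mathbb Ef(\widehat W)\le f(W^\circ)+\frac\alpha2+\frac{8d\log(9/\alpha)}{m\epsilon}\le f(W^\circ)+\alpha .
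$$

(b) Suppose that $m\epsilon\le\exp(\eta^2d/4)$. Use the layout of Appendix A, so that $N\le\exp(\eta^2d/4)$ by (3).

*The instances.* Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that $|u_j^{\rm T}u_k|>\eta$ for some $j\ne k$ is at most $N(N-1)e^{-\eta^2d/2}<1$. Fix unit vectors for which this does not happen. Then $\|u_j\pm u_k\|\le\rho$ for $j\ne k$, whereas
$$
\gamma\rho=2(1-\eta)\sqrt{1+\eta}\le2(1-\eta)(1+\eta/2)\le2-\eta .\tag{7}
$$

Put $\beta=\eta^2/5000$. Independently for each $j$, draw a uniform sign $\sigma_j$, and independently declare pair $j$ a *conflict* with probability $\beta$. Let $\sigma_j'=-\sigma_j$ in a conflict and $\sigma_j'=\sigma_j$ otherwise. Use $\ell_i(w)=\frac12\|w-y_i\|^2$, with $y_i=\sigma_ju_j$ on $A_j$, $y_i=\sigma_j'u_j$ on $B_j$, and $y_i=0$ on the idle tasks.

Say that task $i$ *moves* if $\|\hat w_i-y_i\|\ge\eta/4$. Let $\mu_1$ be the probability that a task moves given that its pair is a conflict, averaged over the $2nN$ non-idle tasks. Define $\mu_0$ in the same way, given that its pair is not a conflict.

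*Low loss implies that tasks outside conflicts rarely move.* Set the models in conflicting pairs to 0, and set all other models to $y_i$. This matrix lies in $\mathcal W\cap\mathcal C_\rho$, and its expected loss is at most $\beta/2$. Accuracy and $2nN\ge m/2$ therefore give
$$
\frac12(1-\beta)\mu_0\frac{\eta^2}{16}\le\mathbb E\|\widehat W-Y\|_{(2)}^2\le\beta+2\alpha\le3\beta .
$$
Since $\beta\le1/2$, we get $\mu_0\le192/5000$.

*Privacy implies that tasks in conflicts rarely move.* Fix a non-idle task. Its own sign and the data of the other pairs are jointly independent of whether its pair is a conflict. Given these, the two cases differ only in the $n$ losses of the partner group. Property 3 and averaging give
$$
\mu_1\le e\mu_0+\frac17<\frac14 .
$$

*The relaxed constraint is then violated.* Let $i\in A_j$ and $k=\pi_0(i)$. If pair $j$ is a conflict and neither task moves, then (7) gives
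$$
\|\hat w_i-\hat w_k\|\ge2-\eta/2\ge\gamma\rho+\eta/2 .
$$
In that event, every $W\in\mathcal C_{\gamma\rho}$ has $\|\hat w_i-w_i\|^2+\|\hat w_k-w_k\|^2\ge\eta^2/8$.

The $nN$ couples $(i,\pi_0(i))$ are disjoint. By a union bound, the expected number of couples for which this event occurs is at least $nN\beta(1-2\mu_1)\ge m\beta/8$. Hence
$$
\mathbb E\min_{W\in\mathcal C_{\gamma\rho}}\|\widehat W-W\|_{(2)}^2\ge\frac{\beta\eta^2}{64}=\frac{\eta^4}{320000}>\alpha ,
$$
which contradicts accuracy.

(c) Apply Theorem 3 to the regularizer equal to $0$ on $\mathcal C_\rho$ and $\infty$ elsewhere. Then $V\in\mathcal C_\rho$ almost surely, and $F(V)=f(V)$. Since $\widehat W,V\in\mathcal W$,
$$
f(\widehat W)\le f(V)+2\|\widehat W-V\|_{(1)},\qquad\|\widehat W-V\|_{(2)}^2\le2\|\widehat W-V\|_{(1)} .
$$
Both accuracy requirements follow once $C(m\epsilon)^{-2/(d+3)}\le\alpha$. ∎
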